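# A short proof of the two-thirds bound for Randomised Contraction under full randomisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order the vertices of a directed graph uniformly at random, and let each vertex choose the first among itself and its out-neighbours. Bögeholz, Brand and Todor proved that if every vertex has an out-neighbour other than itself, then in expectation at most two thirds of the vertices are chosen. This is the strongest contraction bound for their connected components algorithm, Randomised Contraction. We replace their case analysis of permutations by a short induction, which applies to any finite family of finite sets of size at least two. We then derive the algorithm's guarantees: a correct answer, linear space and, for each fixed $\epsilon>0$, $O(\log|V|)$ SQL queries with probability at least $1-\epsilon$. For orderings generated by random affine maps over a finite field, we include a condensed form of the known argument giving three quarters.

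## I. Introduction

A standard way to find the connected components of a large graph is to contract it repeatedly until no edges remain. Randomised Contraction, due to Bögeholz, Brand and Todor [1], does this inside a relational database. In every round it orders the vertices at random and replaces each by the first vertex of its closed neighbourhood.

The algorithm is fast because a round retains, in expectation, at most a fraction $\gamma<1$ of the non-isolated vertices. Two bounds are proved in [1]. The first is $\gamma\le 3/4$, which holds even for orderings generated by a random affine map. The second is $\gamma\le 2/3$ for uniformly random orderings. It extends to directed graphs in which every vertex has an out-neighbour other than itself, and is tight for them.

Nearly all of the difficulty lies in the second bound. Its proof sorts vertices into three types and constructs a map between orderings in two cases. It shows that each case can be inverted and that the two images are disjoint, and then combines two inequalities between the types.

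This paper gives a different proof, with the following features.

**One count.** We remove the first vertex of the ordering and count what disappears with it. No map between orderings is needed, and no outside result is used.

**Full strength.** We obtain the constant $2/3$ for directed graphs, as a special case of a statement about families of sets.

The simplification concerns the bound $2/3$ and the running time that follows from it. We also prove the bound $3/4$ for affine maps, so that both theorems of [1] are covered, but claim no new idea for that part.

Section II reviews earlier work and Section III fixes notation. Section IV explains why two obvious approaches fall short. Section V proves the contraction bounds, and Section VI applies them to the algorithm. After the conclusions, two appendices give complements that the main proof does not need.

## II. Related work

The bounds $3/4$ and $2/3$ are Theorems 1 and 2 of [1]. The former is proved by splitting the vertices at the median. Łącki, Mirrokni and Włodarczyk [2, Lemma 4.1] use such a split to obtain $3/4$ for a related algorithm, and the idea is close to random-mate contraction [3]. The only earlier proof of the bound $2/3$ that we know is the one in [1, Appendix B].

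The minima of a family of sets form a *transversal*, a set meeting every member of the family. A graph with $n$ vertices and $m$ edges has a transversal of size at most $(n+m)/3$. This is the simplest case of a theorem of Chvátal and McDiarmid [4]. Deleting a vertex of maximum degree and tracking a weighted sum of $n$ and $m$ is a standard technique in that area (e.g., [5]). These results provide one small transversal, whereas we need the average size of the transversal produced by a random ordering.

That random transversal is the complement of the independent set in the probabilistic proof of the Caro–Wei bound [6]. For hypergraphs, it was studied by Shachnai and Srinivasan [7] using a correlation inequality, and by Dutta, Mubayi and Subramanian [8] by counting. Both estimate the probability that an individual vertex is chosen.

Our proof takes the quantity $n+m$ from the transversal literature and averages the induction over the deleted vertex, a device familiar from Shearer's work on triangle-free graphs [9]. What we add is the observation that a uniformly random vertex already reduces $n+m$ by enough.

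## III. Problem description

The input is a finite, nonempty, undirected graph $G=\langle V,E\rangle$. Loops are ignored. We want to label the vertices so that the label classes are exactly the connected components. Let $N[v]$ consist of $v$ and its neighbours. In a directed graph, let $N^+[v]$ consist of $v$ and its out-neighbours. We regard an undirected edge as two opposite arcs.

Call a vertex *active* if it is not isolated. Initially, every vertex is its own label. While edges remain, Randomised Contraction performs the following round on the current graph, using fresh randomness.

1. Order the active vertices at random.
2. Let the *representative* $r(v)$ be the first vertex of $N[v]$. Thus $r(v)=v$ for isolated $v$.
3. Form the graph whose vertices are the representatives and whose edges are the pairs $\{r(v),r(w)\}$, where $\{v,w\}$ is a current edge and $r(v)\ne r(w)$. Apply $r$ to every label.

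The vertices are ordered by the values of a random function $h$. Two choices are analysed in [1].

- In the **random reals method**, the values $h(v)$ are independent and uniform in $[0,1]$. Ties have probability zero and are broken by vertex ID. All orderings are equally likely, which is called *full randomisation*.
- In the **finite fields method**, the vertex IDs lie in a finite field $\mathbb F$ with an arbitrary fixed ordering. Here $h(v)=Av+B$, where $A\in\mathbb F\setminus\{0\}$ and $B\in\mathbb F$ are independent and uniform.

The task is to bound the expected number of distinct representatives.

## IV. Simple proof attempts

One could try to improve the median argument by moving its threshold. With random reals and threshold $t$, an expected fraction $t$ of the vertices lies below the threshold, and at most a fraction $(1-t)^2$ chooses a representative above it. However, $t+(1-t)^2$ is never less than $3/4$.

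One could also try to shrink every neighbourhood to two elements, since for pairs the probability that an element is chosen is easy to compute. This is legitimate when looking for one small transversal, but it can lower the expectation that we want to bound from above. The sets $\{a,b,c\}$ and $\{a,b,d\}$ have $3/2$ distinct minima on average. After both are shrunk to $\{a,b\}$, they have only one.

We therefore keep the sets intact and reveal the ordering one element at a time.

## V. The new proof

### A. The basic idea

We forget which neighbourhood belongs to which vertex. What remains is a family of sets, from which we are free to delete members. The first element of the union is the minimum of every set containing it, so these sets can all be deleted at the cost of one representative. On average, this reduces the number of sets plus the size of their union by at least three.

**Lemma 1.** *Let $\mathcal F$ be a family of $m$ sets, with repetitions allowed, each having at least two elements. Suppose that their union $U$ has $n$ elements and is ordered uniformly at random. Then the expected number of distinct minima of the sets is at most $(n+m)/3$.*

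*Proof.* We use induction on $m$, the case $m=0$ being trivial. For $x\in U$, let $\mathcal F_x$ consist of the $m_x<m$ sets that avoid $x$, and let $U_x$ be their union, of size $n_x$.

If $x$ comes first, the minima of $\mathcal F$ are $x$ and the minima of $\mathcal F_x$. Conditional on this event, $U_x$ is still ordered uniformly. By induction, the expectation is at most

$$
1+\frac1n\sum_{x\in U}\frac{n_x+m_x}{3}.
$$

It therefore suffices to show that

$$
\sum_{x\in U}\bigl((m-m_x)+(n-n_x)\bigr)\ \ge\ 3n. \tag{1}
$$

For $v\in U$, let $d(v)\ge1$ be the number of sets containing $v$, and let $c(v)$ be the number of $x\in U$ with $v\notin U_x$. The left side of (1) equals $\sum_{v\in U}(d(v)+c(v))$. We always have $c(v)\ge1$, by taking $x=v$. If $d(v)=1$, then $c(v)\ge2$, by taking for $x$ any element of the only set containing $v$. Hence $d(v)+c(v)\ge3$ for every $v$, which proves (1). ∎

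### B. Full randomisation

Theorem 2 of [1] is the case $m=n$.

**Theorem 1.** *Let $G$ be a directed graph on $n$ vertices, each having an out-neighbour other than itself. Order the vertices uniformly at random and let $r(v)$ be the first vertex of $N^+[v]$. Then the expected number of representatives is at most $2n/3$. The bound is tight.*

*Proof.* Apply Lemma 1 to the $n$ sets $N^+[v]$. In the directed 3-cycle, every ordering gives exactly two representatives. ∎

In particular, the bound holds for undirected graphs without isolated vertices. It thus also implies the random reals case of [1, Theorem 1].

### C. The finite fields method

The remaining case of [1, Theorem 1] uses only the distribution of $h$ on pairs, as in universal hashing [10]. We give the median argument of [1], [2] in a form that needs just one event per vertex.

**Theorem 2.** *Let $G$ be as in Theorem 1, with its vertices ordered by the finite fields method. Then the expected number of representatives is at most $3n/4$.*

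*Proof.* Let $q=|\mathbb F|$, and let $L$ be the set of vertices whose $h$-values are among the $\lfloor q/2\rfloor$ smallest elements of $\mathbb F$. Fix in advance an out-neighbour $v'\ne v$ of each $v$, and put $X=\{v\notin L: v'\in L\}$. Since $r$ maps the disjoint union $L\cup X$ into $L$, there are at most $n-|X|$ representatives.

Each ordered pair of distinct field elements equals $(h(v),h(v'))$ for exactly one $(A,B)$ with $A\neq0$. Hence

$$
\Pr(v\in X)=\frac{\lceil q/2\rceil\lfloor q/2\rfloor}{q(q-1)}\ge\frac{q^2-1}{4q(q-1)}>\frac14 .
$$

Summing over $v$ completes the proof. ∎

## VI. Performance analysis

Put $\gamma=2/3$ for the random reals method and $\gamma=3/4$ for the finite fields method.

**Theorem 3.** *With either method, Randomised Contraction always terminates with a correct labelling and stores $O(|V|+|E|)$ table rows at any time. For $0<\epsilon<1$, with probability at least $1-\epsilon$ it takes at most*

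$$
\left\lceil \log_{1/\gamma}(|V|/\epsilon)\right\rceil
$$

*rounds, each consisting of a bounded number of SQL queries.*

The following three subsections give the proof, along the lines of [1].

### A. Correctness

A round maps a path from $u$ to $v$ to a walk from $r(u)$ to $r(v)$, possibly of length zero. Conversely, in the old graph every vertex is connected to its representative, so the ends of every new edge are connected there. Thus $u$ and $v$ are connected before the round exactly when $r(u)$ and $r(v)$ are connected after it.

By induction, two input vertices are connected exactly when their labels are connected in the current graph. Once no edges remain, this means that their labels are equal. That stage is always reached, because in every round the last active vertex in the ordering represents no vertex and disappears.

### B. Time complexity

Let $n_k$ be the number of active vertices after $k$ rounds. Every vertex active after a round represents a vertex that was active before it. Conditioning on the first $k$ rounds and applying Theorem 1 or 2 to the active vertices gives $\mathrm E(n_{k+1})\le\gamma\,\mathrm E(n_k)$. Therefore

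$$
\Pr(n_k\ge1)\le\mathrm E(n_k)\le\gamma^k|V|,
$$

which is at most $\epsilon$ for the stated number of rounds. The shrinkage factors of different rounds need not be independent.

A round requires a grouped minimum to find the representatives, two joins to rewrite the edges, and an outer join to update the labels. The random reals method also generates and looks up a table of values of $h$. This is a bounded number of queries, so for fixed $\epsilon$ the total is $O(\log|V|)$ with probability at least $1-\epsilon$.

### C. Space requirements

The number of edges never increases. A round needs a bounded number of tables, each with at most two rows per edge or one row per input vertex. This completes the proof of Theorem 3. ∎

The analysis also covers the two optimisations in [1]. The first keeps all the representative tables and composes them at the end. Their expected total size is $\sum_k\mathrm E(n_k)\le|V|/(1-\gamma)$. The second renames all vertices and labels by the affine bijection $h$ after each round. This preserves equality of labels, and Theorem 2 holds for any assignment of distinct IDs.

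## VII. Conclusions

Under full randomisation, the bound $2/3$ has a short explanation. There are $n$ vertices and $n$ neighbourhoods to remove, and each new representative removes at least three of these objects on average. The argument makes no use of the symmetry of undirected neighbourhoods, and it does not settle the question in [1] of the best constant for undirected graphs.

## Appendix A. Tightness for the finite fields method

Theorems 1 and 2 need different constants: for directed graphs, the $3/4$ in Theorem 2 cannot be lowered.

Let $p$ be an odd prime, order $\mathrm{GF}(p)$ as $0<1<\dots<p-1$, and take the directed cycle with arcs $v\to v+1$. Put $a=\min(A,p-A)$, which is uniform on $\{1,\dots,(p-1)/2\}$. The vertex with $h$-value $y$ is not a representative exactly when $y$ exceeds both $(y+a)\bmod p$ and $(y-a)\bmod p$. This happens for the $a$ values $y\ge p-a$. The expected number of representatives is therefore

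$$
p-\frac{p+1}{4}=\frac{3p-1}{4}.
$$

## Appendix B. The inequality for a single vertex

Our proof bypasses [1, Lemma 1], which may be of interest in its own right. Passing to families of sets also reduces the exchange argument given there to a single case.

**Lemma 2.** *In the setting of Lemma 1, fix $v\in U$. There are at most as many orderings in which $v$ is the minimum of exactly one set as orderings in which it is the minimum of none.*

*Proof.* Suppose that $v$, in position $t$, is the minimum of $S$ and of no other set. Exchange $v$ with the second element $w$ of $S$. Now $S$ has minimum $w$, in position $t$. Every other set containing $v$ keeps its old minimum, which lies before position $t$. Thus $v$ is the minimum of no set. Moreover, $w$ can be recovered as the latest of the minima of the sets containing $v$, so the map is injective. ∎
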